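# Memorization in Federated Granger Causality Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Granger causality concerns the part of a client's future that its own past cannot predict. In federated Granger causality learning (FedGC), however, the server estimates cross-client edges from predictions that each client makes from its own past. This paper asks how the missing information reaches the server, and shows that the clients must memorize it. For any client architecture with a trainable linear output layer, consistent estimation at a stationary point of training requires the client model to store, per time step, at least the transfer entropy into that client. This constant is optimal. For linear clients with $d$ sensors and $T$ time steps, we derive the exact limit of the server estimate. Even with perfectly observed states, it is consistent only if $d\ge(1-o(1))T$. Below this threshold, every client with an incoming edge generically appears to depend on its entire connected component. The best error attainable from the full-batch training statistics is of order $\min(d,T)^{-1/2}$, so the number of sensors acts as the sample size.

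## 1 Introduction

Many industrial systems consist of coupled subsystems whose owners cannot pool their measurements. FedGC (Mohanty et al., 2025) estimates the couplings through client–server iterations. Each client learns a correction to its local forecast, and the server regresses this correction on the states of the other clients. Mohanty et al. (2026) propagate uncertainty through these iterations and use the resulting variances to select edges.

A variance describes the spread of an estimate but not its center, and here the center is not evident. The correction at time $t$ is a function of one client's measurements up to time $t$. The Granger-causal signal is precisely what those measurements fail to predict. The next measurement, which does contain this signal, can enter the correction only through the trained parameters.

We show that this route is necessary and determine how much it must carry. The analysis answers four questions:

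- **Sources:** How can a local forecast be correlated with another client's state?
- **Cost:** How much training data must a client retain for the server to be consistent?
- **Impact:** What does the server learn when the client retains less?
- **Utility:** Can post-training inference still recover the true edges?

**Main Contributions:**

**(1)** We prove that consistency forces a logarithmic generalization gap at least as large as the Granger causality into the client. It also forces a memorization rate at least as large as the transfer entropy. A single learner attains this rate for every system.

**(2)** We derive the limit of linear FedGC for every sensor-to-sample ratio, and the small-step steady state of its streaming version.

**(3)** We determine the graph of this limit for every directed graph and almost every choice of coefficients.

**(4)** We prove matching upper and lower bounds for inference from the full-batch training statistics.

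## 2 Related Work

Mohanty et al. (2025) give conditions for convergence of FedGC and compare its predictions with a centralized oracle in expectation. Their bound on the edge error is stated in terms of local filtering errors and does not identify the limit. Mohamed et al. (2026) add control inputs and prove agreement with an oracle in mean, up to a bias. Tursucular et al. (2026) study a nonlinear variant. Closest to our setting, Mohanty et al. (2026) derive covariance recursions, treating the local states as deterministic and convergent. We instead let the states follow the stochastic model and obtain a necessary and sufficient condition for consistency.

Memorization is known to be necessary for accurate prediction in several other problems (Feldman, 2020; Brown et al., 2021; Cheng et al., 2022). In FedGC it is needed for another party's estimate, and its exact rate is the classical causality measure of Geweke (1982) and Schreiber (2000).

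Several of our tools are established. The change of measure follows information-theoretic generalization bounds (Xu and Raginsky, 2017; Bassily et al., 2018). The matching construction draws on the idea behind directed information (Massey, 1990). The linear fixed point resembles a $k$-class instrumental-variables estimator, whose drift toward least squares under many instruments is classical (Bekker, 1994). Boege et al. (2025) show, in continuous time, that stationary laws have few conditional independences. We prove the discrete-time fact that we need directly.

## 3 Preliminaries

**State Space Model.** There are $M$ clients, with states $h_m^t\in\mathbb R^{p_m}$ and measurements $y_m^t\in\mathbb R^{d_m}$ satisfying
$$h^t=Ah^{t-1}+w^t,\qquad y_m^t=C_{mm}h_m^t+v_m^t .$$
The noise sequences $w,v_1,\dots,v_M$ are mutually independent, centered, Gaussian and i.i.d. in time. Let $p=\sum_m p_m$, $Q=\operatorname{Cov}(w^t)$ and $\Sigma=\operatorname{Cov}(h^t)$.

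**Granger Causality.** The Granger graph has an edge $n\to m$ when $A_{mn}\ne0$ and $n\ne m$. The transfer entropy from the other clients into client $m$ is
$$\mathsf{TE}_m=\frac12\log\frac{\det\operatorname{Cov}(h_m^{t+1}\mid h_m^{\le t})}{\det\operatorname{Cov}(h_m^{t+1}\mid h^{\le t})}.$$
Geweke's measure of Granger causality equals $2\,\mathsf{TE}_m$ (Barnett et al., 2009).

### 3.1 Federated Learning of Granger Causality

**Client Model.** Client $m$ runs the steady-state Kalman filter built from its diagonal blocks, producing $\hat h_m^t$. It augments this state to $\hat h_m^t+\theta y_m^t$ and incurs the local loss
$$\|y_m^{t+1}-C_{mm}A_{mm}(\hat h_m^t+\theta y_m^t)\|^2 .$$

**Server Model.** Training separates over block rows of $A$, so we fix $m$ and write
$$u^t=A_{mm}\theta y_m^t,\qquad z^t=(\hat h_n^t)_{n\ne m},\qquad A_m=[A_{mn}]_{n\ne m}.$$
The server estimates $A_m$ by a matrix $B$, using gradient descent with rate $\gamma$ on $\|u^t-Bz^t\|^2$. The client descends its local loss with rate $\eta_1$ and the server loss with rate $\eta_2$.

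*Full-batch* training averages the losses over $t=0,\dots,T-1$ and runs to convergence. *Streaming* training takes one step per observation.

## 4 Sources of Cross-Client Information

**Sources.** The correction $u^t$ can be correlated with $z^t$ in two ways.

**(S1) *Prediction.*** The client's history is correlated with $z^t$. This effect persists on fresh data.

**(S2) *Memorization.*** The parameter $\theta$ was trained on $y_m^{t+1}$, which depends on $z^t$. This effect exists only on the training trajectory.

**Assumptions.** We use the following conditions.

**(A1) *Stationarity.*** The matrix $A$ has spectral radius below one, and the states and filters are stationary. We have $Q=\operatorname{diag}(Q_1,\dots,Q_M)\succ0$. Each $A_{mm}$ is known and invertible.

**(A2) *Sensors.*** We have $C_{mm}^\top C_{mm}=c_mI$ with $c_m>0$, and
$$\operatorname{Cov}(v_m^t)=\nu_mC_{mm}C_{mm}^\top+\sigma_m^2\big(I-C_{mm}C_{mm}^\top/c_m\big),\qquad \nu_m\ge0,\quad\sigma_m>0.$$

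Thus $y_m^t$ is linearly equivalent to a pair $(s^t,\xi^t)$. The readout $s^t=C_{mm}^\top y_m^t/c_m$ equals $h_m^t$ plus noise of covariance $\nu_mI$. The remainder $\xi^t\sim N(0,I_{d_m-p_m})$ is independent white noise.

Isotropic sensor noise gives $\nu_m=\sigma_m^2/c_m$. We speak of **exact states** when every $\nu_n=0$, which is the limit of many informative sensors. In that case $\hat h_n^t=h_n^t$, so filtering causes no error.

Define
$$r^t=s^{t+1}-A_{mm}\hat h_m^t,\qquad \rho=\frac{\eta_2}{c_m\eta_1}>0,\qquad \langle a,b\rangle=\frac1T\sum_{t=0}^{T-1}a^tb^{t\top}.$$
FedGC is gradient descent, with separate rates for $\theta$ and $B$, on
$$J=\operatorname{tr}\langle r-u,r-u\rangle+\rho\operatorname{tr}\langle u-Bz,u-Bz\rangle. \tag{1}$$
We hold $\rho$ fixed as $T$ grows. With exact states,
$$r^t=A_mz^t+w_m^{t+1}. \tag{2}$$

Section 5 replaces the linear client by a general one.

**(A3) *General Client at Equilibrium.*** The trained object $\theta$ is any random element, possibly depending on all clients' data. The correction is $u^t=f^t(\theta,y_m^{\le t})$ for measurable maps $f^t$. The server estimate $\hat B$ satisfies, in probability,
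$$\langle u-\hat Bz,z\rangle\to0,\qquad \langle r-u,u\rangle-\rho\langle u-\hat Bz,u\rangle\to0. \tag{3}$$

Both expressions vanish at every stationary point of (1) when $u^t=W\psi^t$ with a trainable matrix $W$. Up to constants, they are $\nabla_BJ$ and $(\nabla_WJ)W^\top$. The features $\psi^t$ are arbitrary and may come from a trained recurrent network.

## 5 The Cost of Consistency

*Notation.* Table 1 lists the population quantities. All proofs are in Appendix A.

**Table 1: Notation for a fixed client $m$**

| Symbol | Meaning | Definition |
|---|---|---|
| $\Sigma_{ab}$ | Covariance | $\mathbb E[a^tb^{t\top}]$ |
| $\Pi_{ab}$ | Part explained by the readout | $\Sigma_{as}\Sigma_{ss}^{-1}\Sigma_{sb}$ |
| $\Delta$ | Unexplained covariance of $z$ | $\Sigma_{zz}-\Pi_{zz}$ |
| $V$ | Best local forecast error | $\operatorname{Cov}(r^t\mid y_m^{\le t})$ |
| $I_T$ | Information memorized, in nats | $I(\theta;y_m^{1:T}\mid y_m^{\le0})$ |

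We have $\Delta\succ0$, because $z^t$ contains an invertible transform of the fresh noise $(w_n^t)_{n\ne m}$, which does not enter $s^t$.

### 5.1 During Training

Lemma 5.1 shows that any variance explained by the server must also disappear from the client's training error.

**Lemma 5.1 (Client–Server Error Balance).** *Under (A3), suppose $\hat B$ is bounded in probability, and let $e^t=u^t-\hat Bz^t$. Then*
$$\langle r-u,r-u\rangle=\langle r,r\rangle-\hat B\langle z,z\rangle\hat B^\top-(1+2\rho)\langle e,e\rangle+o_P(1).$$

### 5.2 Within Client

A local forecast cannot improve on $V$ out of sample. Any further reduction in training error therefore requires stored information.

**Theorem 5.2 (Consistency Requires Memorization).** *Under (A1)–(A3), suppose $\hat B$ converges in probability to a constant $B$. Let $D=\Sigma_{rr}-B\Sigma_{zz}B^\top$. Then $D\succeq0$, and the training error covariance is at most $D+o_P(1)$. On an independent trajectory, the error covariance is at least $V$. Moreover,*
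$$\liminf_{T\to\infty}\frac{I_T}{T}\ge\frac12\log\frac{\det V}{\det D}.$$
*In particular, with exact states,*
$$\hat B\to A_m\quad\Longrightarrow\quad \liminf_{T\to\infty}\frac{I_T}{T}\ge\mathsf{TE}_m,$$
*and $\mathsf{TE}_m>0$ whenever client $m$ has an incoming edge.*

Thus, with exact states and a consistent server, the log-determinants of the test and training errors differ asymptotically by at least Geweke's measure. The next result shows that the information bound cannot be improved for any system.

**Theorem 5.3 (Optimality of the Transfer Entropy).** *With exact states, there is a learner that does not know $A$ and that, for every system obeying (A1)–(A2), satisfies (A3), $\hat B\to A_m$ in probability, and $I_T/T\to\mathsf{TE}_m$.*

**Corollary 5.4 (Model Size and Privacy).** *Consider a consistent learner satisfying (A3) with exact states.*

*(a) Storing $\theta$ requires at least $(\mathsf{TE}_m/\log2-o(1))T$ bits.*

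*(b) Let the training data consist of one record per time step, containing all clients' measurements, with the initial filter states in record $0$. If $\theta$ is $\varepsilon$-differentially private with respect to one record, then $\varepsilon\ge\mathsf{TE}_m$.*

## 6 Steady-State Impact

We now return to linear clients. Their capacity to memorize comes from the $d_m-p_m$ measurement directions that contain only noise.

**Theorem 6.1 (Limit of the Server Model).** *Under (A1)–(A2), let $\min(d_m/T,1)\to\kappa$. Then the full-batch estimate converges in probability to*
$$B_\kappa=\big[\kappa\Sigma_{rz}+(1-\kappa)\Pi_{rz}\big]\big[\Sigma_{zz}+\rho(1-\kappa)\Delta\big]^{-1}. \tag{4}$$
*If $d_m\ge T\ge p$, the estimate is exactly the centralized least-squares regression of $r^t$ on $z^t$.*

**Corollary 6.2 (Consistency Threshold).** *With exact states,*
$$A_m-B_\kappa=(1+\rho)(1-\kappa)\,A_m\Delta\big[\Sigma_{zz}+\rho(1-\kappa)\Delta\big]^{-1}.$$
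*Hence, whenever $A_m\ne0$, the estimate is consistent if and only if $\kappa=1$.*

Equivalently,
$$B_\kappa=A_m\,g(\Pi_{zz}\Sigma_{zz}^{-1}),\qquad g(x)=\frac{\kappa+(1-\kappa)x}{1+\rho(1-\kappa)(1-x)}.$$
The nonzero eigenvalues of $\Pi_{zz}\Sigma_{zz}^{-1}$ are the squared canonical correlations between $h_m^t$ and $z^t$. They represent (S1), while $\kappa$ represents (S2). Collecting more data with a fixed set of sensors drives $\kappa$ to zero.

Streaming with small steps leads to the same point. Scale the three rates as $(\mu\eta_1,\mu\eta_2,\mu\gamma)$.

**Theorem 6.3 (Steady State of Streaming Training).** *Under (A1)–(A2), fix $d_m$. For all sufficiently small $\mu$, the streaming iterates converge in law to a distribution that does not depend on the initialization. As $\mu\to0$, its server component converges in probability to $B_0$.*

The initial uncertainty is therefore forgotten, in line with Mohanty et al. (2026). The remaining fluctuations, however, concentrate around $B_0$ rather than $A_m$.

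## 7 Downstream Utility

A biased limit could still have the correct zero pattern. Theorem 7.1 determines when it does. Connected components are taken with edge directions ignored.

**Theorem 7.1 (The Learned Graph).** *Assume exact states. Fix $\kappa\in[0,1)$, $\rho$, $Q$ and a directed graph $G$. For Lebesgue-almost every stable $A$ whose off-diagonal blocks are supported on $G$, the block of $B_\kappa$ for $n\to m$ is nonzero if and only if $m$ has a parent and $n$ lies in the component of $m$.*

The graph is therefore generically correct exactly when every client with a parent has all other clients in its component as parents. This always holds for two clients, but it fails for a chain of three.

Any selection rule whose threshold tends to zero retains all the false edges with probability tending to one. The test of Mohanty et al. (2026) combines standard errors with a threshold obtained by retraining on time-shifted data. When the shifts decorrelate the clients, $\Sigma_{rz}=\Pi_{rz}=0$, and the proof of (4) shows that this threshold vanishes. The test then retains the false edges whenever its standard errors also vanish.

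We next allow arbitrary post-processing. Define the *training statistics*
$$\mathcal S_T=\Big(\langle\hat h,\hat h\rangle,\ \big\{\langle y_m,y_m\rangle,\langle z_m,y_m\rangle,\langle r_m,y_m\rangle\big\}_{m=1}^M\Big),$$
where $z_m,r_m$ denote $z,r$ for client $m$. They determine every full-batch iterate, for every initialization and choice of rates.

Call a smooth curve $A(\varphi)$ of stable matrices *hidden* if $A'(0)\ne0$ and, for fixed $Q$, the matrices $\Sigma$, $A_{mm}$ and $(A\Sigma)_{mm}$ are constant along it for all $m$.

**Theorem 7.2 (Sensors Act as Samples).** *Assume exact states and $d_m=d$ for all $m$. Let $P_\varphi$ be the law of $\mathcal S_T$ along a hidden curve.*

*(a) If $d$ is fixed, then $\limsup_T\operatorname{TV}(P_0,P_\varphi)<1$ for every $\varphi$.*

*(b) If $\varphi_T=o(\min(d,T)^{-1/2})$, then $\operatorname{TV}(P_0,P_{\varphi_T})\to0$. Hence no estimator based on $\mathcal S_T$ has error $o_P(\min(d,T)^{-1/2})$ uniformly along the curve.*

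*(c) For every system, the estimator $\tilde B=\langle r,\xi\rangle\langle\xi,z\rangle\big(\langle z,\xi\rangle\langle\xi,z\rangle\big)^{-1}$ is a function of $\mathcal S_T$. As $d,T\to\infty$,*
$$(1/d+1/T)^{-1/2}\operatorname{Vec}(\tilde B-A_m)\Rightarrow N(0,\Sigma_{zz}^{-1}\otimes Q_m).$$

*(d) If $p(p-1)/2>2\sum_mp_m^2$, a hidden curve passes through almost every stable $p\times p$ matrix.*

For two-dimensional client states, the condition in (d) is $M\ge5$. Part (c) yields correctly centered edge tests even when $d/T\to0$. Its estimator uses only correlations with the noise directions.

## 8 Examples

**A reversed edge.** Take the scalar chain $1\to2\to3$ with exact states, $Q=I$, diagonal entries $a\in(0,1)$ and edge weights $b$. Both $\Sigma_{12}$ and $\Sigma_{23}$ equal $ab/(1-a^2)^2+O(b^3)$. At $\kappa=0$, the true edge $1\to2$ and the absent edge $3\to2$ therefore both receive weight
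$$\frac{a^2b^3}{(1+\rho)(1-a^2)^2}+O(b^5).$$

**Two graphs with no common edge.** Take four scalar clients and
$$K_1=\begin{pmatrix}0&1&0&0\\-1&0&0&0\\0&0&0&-1\\0&0&1&0\end{pmatrix},\qquad K_2=\begin{pmatrix}0&I_2\\-I_2&0\end{pmatrix}.$$
These matrices are skew-symmetric and orthogonal, and they anticommute. For $a,b\ne0$ with $a^2+b^2<1$, set
$$A(\varphi)=aI+b(K_1\cos\varphi+K_2\sin\varphi),\qquad Q=(1-a^2-b^2)I.$$
Then $AA^\top=(a^2+b^2)I$ and $\Sigma=I$. The curve is hidden, and with exact states $B_0=0$ along it.

At $\varphi=0$ the edges are $1\leftrightarrow2$ and $3\leftrightarrow4$. At $\varphi=\pi/2$ they are $1\leftrightarrow3$ and $2\leftrightarrow4$. With fixed $d$, no test based on $\mathcal S_T$ consistently distinguishes these graphs.

## 9 Limitations

Our lower bounds concern the FedGC objective and its training statistics. They do not apply to every federated protocol. In particular, with exact states, a server that regresses $\hat h_m^{t+1}-A_{mm}\hat h_m^t$ directly on $z^t$ obtains the consistent least-squares estimate.

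We assume centered stationary data, unregularized losses and the normalization in (A2). Mean shifts and large streaming steps are not covered. Section 7 assumes exact states, although its false edges persist for small $\nu_n$ by continuity of (4). Finally, $I_T$ can be infinite for deterministic real-valued parameters. For such models, the generalization gap is the informative part of Theorem 5.2.

## References

- Ahfock, D., Astle, W., and Richardson, S. (2021). Statistical properties of sketching algorithms. *Biometrika*.
- Barnett, L., Barrett, A., and Seth, A. (2009). Granger causality and transfer entropy are equivalent for Gaussian variables. *Phys. Rev. Lett.*
- Bassily, R., Moran, S., Nachum, I., Shafer, J., and Yehudayoff, A. (2018). Learners that use little information. *ALT*.
- Bekker, P. (1994). Alternative approximations to the distributions of instrumental variable estimators. *Econometrica*.
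- Boege, T., Drton, M., Hollering, B., Lumpp, S., Misra, P., and Schkoda, D. (2025). Conditional independence in stationary distributions of diffusions. *Stoch. Process. Appl.*
- Bougerol, P. and Picard, N. (1992). Strict stationarity of generalized autoregressive processes. *Ann. Probab.*
- Brandt, A. (1986). The stochastic equation $Y_{n+1}=A_nY_n+B_n$ with stationary coefficients. *Adv. Appl. Probab.*
- Brown, G., Bun, M., Feldman, V., Smith, A., and Talwar, K. (2021). When is memorization of irrelevant training data necessary for high-accuracy learning? *STOC*.
- Cheng, C., Duchi, J., and Kuditipudi, R. (2022). Memorize to generalize: on the necessity of interpolation in high dimensional linear regression. *COLT*.
- Feldman, V. (2020). Does learning require memorization? A short tale about a long tail. *STOC*.
- Geweke, J. (1982). Measurement of linear dependence and feedback between multiple time series. *JASA*.
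- Jiang, T. and Ma, Y. (2019). Distances between random orthogonal matrices and independent normals. *Trans. AMS*.
- Massey, J. (1990). Causality, feedback and directed information. *ISITA*.
- Mohamed, N., Mohanty, A., and Gebraeel, N. (2026). Federated causal representation learning in state-space systems for decentralized counterfactual reasoning. arXiv:2602.19414.
- Mohanty, A., Mohamed, N., Ramanan, P., and Gebraeel, N. (2025). Federated Granger causality learning for interdependent clients with state space representation. *ICLR*.
- Mohanty, A., Mohamed, N., and Gebraeel, N. (2026). Uncertainty quantification in federated Granger causality learning. arXiv:2602.13004.
- Nourdin, I. and Poly, G. (2013). Convergence in total variation on Wiener chaos. *Stoch. Process. Appl.*
- Schreiber, T. (2000). Measuring information transfer. *Phys. Rev. Lett.*
- Tursucular, A., Mohanty, A., Mohamed, N., and Gebraeel, N. (2026). Federated learning of nonlinear temporal dynamics with graph attention-based cross-client interpretability. arXiv:2602.13485.
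- Xu, A. and Raginsky, M. (2017). Information-theoretic analysis of generalization capability of learning algorithms. *NeurIPS*.

## Appendix A: Proofs

Write $\phi_S$ for the $N(0,S)$ density. Let $\tilde r^t=r^t-\mathbb E[r^t\mid y_m^{\le t}]$. These innovations are i.i.d. $N(0,V)$.

### A.1 Lemma 5.1

*Proof.* The first condition in (3) gives
$$\langle e,u\rangle=\langle e,e\rangle+o_P(1),\qquad \langle u,u\rangle=\hat B\langle z,z\rangle\hat B^\top+\langle e,e\rangle+o_P(1).$$
The second then gives $\langle r-u,u\rangle=\rho\langle e,e\rangle+o_P(1)$. Substitute these into
$$\langle r-u,r-u\rangle=\langle r,r\rangle-\langle u,u\rangle-\langle r-u,u\rangle-\langle u,r-u\rangle.\qquad\square$$

### A.2 Theorem 5.2

*Proof.* Lemma 5.1 and the ergodic theorem give
$$0\preceq\langle r-u,r-u\rangle\preceq D+o_P(1). \tag{5}$$
For fixed $\theta$, the correction is a function of $y_m^{\le t}$. Its error covariance on an independent trajectory is therefore at least $V$.

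Let $P$ be the joint law of $(\theta,y_m^{\le T})$. Let $\tilde P$ keep the laws of $(\theta,y_m^{\le0})$ and of $y_m^{\le T}$, but make $\theta$ and $y_m^{1:T}$ conditionally independent given $y_m^{\le0}$. Then $I_T=\operatorname{KL}(P\|\tilde P)$.

For $\delta>0$, put $D_\delta=D+\delta I$ and
$$\Lambda=\sum_{t=0}^{T-1}\log\frac{\phi_{D_\delta}(r^t-u^t)}{\phi_V(\tilde r^t)}.$$
Under $\tilde P$, condition on $(\theta,y_m^{\le t})$. The $t$-th denominator is the conditional density of $r^t$, and the numerator is a probability density in $r^t$. Each ratio thus has conditional mean one. Hence $\mathbb E_{\tilde P}e^\Lambda=1$ and $\tilde P(\Lambda>Tx)\le e^{-Tx}$.

Under $P$, equation (5) and $\langle\tilde r,\tilde r\rangle\to V$ yield
$$\begin{aligned}\frac{2\Lambda}{T}&=\log\frac{\det V}{\det D_\delta}+\operatorname{tr}\big(V^{-1}\langle\tilde r,\tilde r\rangle\big)-\operatorname{tr}\big(D_\delta^{-1}\langle r-u,r-u\rangle\big)\\&\ge\log\frac{\det V}{\det D_\delta}-o_P(1).\end{aligned}$$
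For $0<x<\frac12\log(\det V/\det D_\delta)$, the event $E=\{\Lambda>Tx\}$ therefore has $P(E)\to1$. Data processing gives
$$I_T\ge P(E)\log\frac1{\tilde P(E)}-\log2\ge(1-o(1))Tx-\log2 .$$
Let $x$ increase to its upper limit and then let $\delta\downarrow0$. If the claimed bound is nonpositive, there is nothing to prove.

With exact states and $B=A_m$, equation (2) gives $D=Q_m$, so the bound equals $\mathsf{TE}_m$. Conditioning additionally on $h^{\le t-1}$ shows that
$$V\succeq Q_m+\sum_{n\ne m}A_{mn}Q_nA_{mn}^\top .$$
Hence $\mathsf{TE}_m>0$ if $A_m\ne0$. $\square$

### A.3 Theorem 5.3

*Proof.* Compute the least-squares estimate of $A$ from $h^0,\dots,h^T$. Round its entries to multiples of $1/T$ to obtain $\bar A$. If some entry exceeds $T$ in magnitude, set $\bar A=0$ instead. This exceptional event has vanishing probability, and $\bar A\to A$ in probability. The set $\mathcal A$ of possible values satisfies $\log|\mathcal A|=O(\log T)$.

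Let the subscript $-m$ select the rows outside client $m$, and let $Q_{-m}=\operatorname{Cov}(w_{-m}^t)$. Define
$$\bar w^t=z^t-\bar A_{-m}h^{t-1},\qquad \theta=(\bar A,z^0,\bar w^1,\dots,\bar w^T).$$
From $\theta$ and $h_m^0,\dots,h_m^{t-1}$, the client can reconstruct $z^t$ recursively. Set $\hat B=[\bar A_{mn}]_{n\ne m}$ and $u^t=\hat Bz^t$. Then $e^t=0$ and $\hat B\to A_m$, while (2) gives $\langle r-u,u\rangle\to0$. Thus (A3) holds.

Define a reference law $P^\circ$ as follows. The process $y_m$ has its true law. Given $y_m^{\le0}$, and independently of $y_m^{1:T}$, draw $z^0$ from its true conditional law. Independently, draw $\bar A$ uniformly from $\mathcal A$ and the $\bar w^t$ i.i.d. from $N(0,Q_{-m})$. Since $P^\circ$ makes $\theta$ and $y_m^{1:T}$ conditionally independent, $I_T\le\operatorname{KL}(P\|P^\circ)$.

For each fixed value of $\bar A$, the map $(z^{1:T},h_m^{1:T})\mapsto(\bar w^{1:T},h_m^{1:T})$ is triangular with unit Jacobian. Therefore, $P$-almost surely,
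$$\frac{dP}{dP^\circ}=|\mathcal A|\prod_{t=1}^T\frac{\phi_{Q_{-m}}(w_{-m}^t)}{\phi_{Q_{-m}}(\bar w^t)}\cdot\frac{\phi_{Q_m}(w_m^t)}{\phi_V(\tilde r^{t-1})}.$$
With $\|x\|_*^2=x^\top Q_{-m}^{-1}x$, this gives
$$I_T\le\log|\mathcal A|+T\,\mathsf{TE}_m+\frac12\mathbb E\sum_{t=1}^T\big(\|\bar w^t\|_*^2-\|w_{-m}^t\|_*^2\big).$$
Least squares minimizes the residual sum in this norm, and its residuals are orthogonal to the regressors. Outside the exceptional event, the last sum is thus at most $O(T^{-2})\sum_t\|h^{t-1}\|^2$. On that event it is at most $\sum_t\|z^t\|_*^2$, which contributes $o(T)$ by Cauchy–Schwarz.

Hence $I_T\le T\,\mathsf{TE}_m+o(T)$. Theorem 5.2 supplies the matching lower bound. $\square$

### A.4 Corollary 5.4

*Proof.* A model stored in $b$ bits has $I_T\le b\log2$.

For (b), group privacy bounds the log-likelihood ratio between the laws of $\theta$ on any two datasets by $\varepsilon(T+1)$. Use its law on one fixed dataset as a reference. Convexity of KL divergence then gives $I_T\le\varepsilon(T+1)$. Both claims follow from Theorem 5.2. $\square$

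### A.5 Theorem 6.1 and Corollary 6.2

*Proof.* Let $\mathbf R,\mathbf Z,\mathbf U,\mathbf S,\Xi$ be the matrices whose $T$ rows are $r^t,z^t,u^t,s^t,\xi^t$. Let $\mathbf P$ project onto the column space of $[\mathbf S,\Xi]$. Since $A_{mm}$ is invertible, the attainable corrections are exactly those with $\mathbf P\mathbf U=\mathbf U$.

The objective (1) is a convex quadratic, so gradient descent with sufficiently small steps converges to a minimizer. The normal equations are
$$(1+\rho)\mathbf U=\mathbf P(\mathbf R+\rho\mathbf ZB^\top),\qquad \mathbf Z^\top(\mathbf U-\mathbf ZB^\top)=0.$$
Eliminating $\mathbf U$ gives
$$\hat B=\mathbf R^\top\mathbf P\mathbf Z\,\big[\mathbf Z^\top\mathbf Z+\rho\,\mathbf Z^\top(I-\mathbf P)\mathbf Z\big]^{-1}. \tag{6}$$
The inverse exists almost surely for $T\ge p$. If $d_m\ge T$, then $\mathbf P=I$ and (6) is least squares.

In general, write $\mathbf P=\mathbf P_S+\mathbf P'$, where $\mathbf P_S$ projects onto the columns of $\mathbf S$. Condition on $(\mathbf R,\mathbf Z,\mathbf S)$. Then $\mathbf P'$ projects onto a uniformly random subspace of dimension $k=\min(d_m,T)-p_m$ inside the orthogonal complement of $\mathbf S$, which has dimension $N=T-p_m$.

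For a unit vector $x$ in that complement, $x^\top\mathbf P'x$ has the $\operatorname{Beta}(k/2,(N-k)/2)$ law, or is constant if $k\in\{0,N\}$. Its mean is $k/N\to\kappa$ and its variance is at most $1/N$. Polarization and the ergodic theorem give
$$\frac{\mathbf R^\top\mathbf P\mathbf Z}{T}\to\Pi_{rz}+\kappa(\Sigma_{rz}-\Pi_{rz}),\qquad \frac{\mathbf Z^\top(I-\mathbf P)\mathbf Z}{T}\to(1-\kappa)\Delta$$
in probability. Substitution into (6) proves (4).

With exact states, (2) gives $\Sigma_{rz}=A_m\Sigma_{zz}$ and $\Pi_{rz}=A_m\Pi_{zz}$. The first factor in (4) becomes $A_m[\Sigma_{zz}-(1-\kappa)\Delta]$. The corollary follows by subtraction, using $\Delta\succ0$. $\square$

### A.6 Theorem 6.3

*Proof.* The population version of (1) is strictly convex, since $\operatorname{Cov}(y_m^t)$ and $\Sigma_{zz}$ are positive definite. Its normal equations are those of A.5, with population projection onto $y_m^t$. As $\xi^t$ is independent of $(r^t,s^t,z^t)$, its minimizer has server component $B_0$.

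Subtract this minimizer and rescale the two parameter blocks to equalize their rates. The iteration becomes
$$x^{t+1}=(I-\mu H^t)x^t+\mu b^t.$$
Here $(H^t,b^t)$ is stationary, ergodic and integrable, with $\mathbb Eb^t=0$ and $H=\mathbb EH^t\succ0$. Let $\lambda$ be the smallest eigenvalue of $H$.

*Averaging.* Group the steps into blocks of length $n=\lceil1/\mu\rceil$, so that $x^{(j+1)n}=\Phi_jx^{jn}+\zeta_j$. Then
$$\begin{pmatrix}\Phi_0&\zeta_0\\0&1\end{pmatrix}=(I-\mu\tilde H^{n-1})\cdots(I-\mu\tilde H^0),\qquad \tilde H^t=\begin{pmatrix}H^t&-b^t\\0&0\end{pmatrix}.$$
Split this block into $N$ nearly equal pieces. On each piece, the product differs from $I-\mu\sum\tilde H^t$ by at most $e^a-1-a$, where $a=\mu\sum\|\tilde H^t\|$. As $\mu\to0$, the ergodic theorem gives $\mu\sum\tilde H^t\to\mathbb E\tilde H^0/N$ and $a\to\mathbb E\|\tilde H^0\|/N$. Letting $N\to\infty$ shows that $\Phi_0\to e^{-H}$ and $\zeta_0\to0$ almost surely.

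Both $\log^+\|\Phi_0\|$ and $\log^+\|\zeta_0\|$ are bounded by the uniformly integrable quantity $\mu\sum_{t<n}\|\tilde H^t\|$. Hence, for each fixed $\tau>0$, the variables
$$X_j=(\log\|\Phi_j\|+\lambda)^++\log^+(\|\zeta_j\|/\tau)$$
satisfy $\mathbb EX_0\to0$.

*Stationarity.* For small $\mu$ we obtain $\mathbb E\log\|\Phi_0\|<0$, so the top Lyapunov exponent is negative. An affine recursion with stationary ergodic coefficients, finite $\log^+$ moments and negative top exponent has a unique stationary solution, given by its backward series (Brandt, 1986; Bougerol and Picard, 1992). Every other solution approaches it almost surely, since the matrix products tend to zero.

*Concentration.* The stationary solution is $x^0=\sum_{j\ge1}\Phi_{-1}\cdots\Phi_{-j+1}\zeta_{-j}$. By the maximal ergodic inequality, with probability at least $1-2\mathbb EX_0/\lambda$ we have $\sum_{i=1}^jX_{-i}\le j\lambda/2$ for all $j$. On this event,
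$$\|x^0\|\le\tau\sum_{j\ge1}e^{-\lambda(j-1)+j\lambda/2}.$$
Let $\mu\to0$ and then $\tau\to0$. $\square$

### A.7 Theorem 7.1

*Proof.* Put $\beta=1+\rho(1-\kappa)$. With exact states, (4) reads
$$B_\kappa=\frac\kappa\beta A_m+\Big(1-\frac\kappa\beta\Big)A_m\Pi_{zz}(\beta\Delta+\Pi_{zz})^{-1}.$$
Let $E=\beta\Sigma_{ss}+\Sigma_{sz}\Delta^{-1}\Sigma_{zs}\succ0$. Direct multiplication gives
$$\Pi_{zz}(\beta\Delta+\Pi_{zz})^{-1}=\Sigma_{zs}E^{-1}\Sigma_{sz}\Delta^{-1}.$$
The off-diagonal part of block row $m$ of $\Sigma^{-1}$ is $-\Sigma_{ss}^{-1}\Sigma_{sz}\Delta^{-1}$. The limiting block for $n\to m$ is therefore
$$\frac\kappa\beta A_{mn}-\Big(1-\frac\kappa\beta\Big)A_m\Sigma_{zs}E^{-1}\Sigma_{ss}\,(\Sigma^{-1})_{mn}. \tag{7}$$
This vanishes if $m$ has no parent or if $n$ lies in another component.

For the converse, (7) is rational in $A$, so it suffices to show that it is not identically zero. The formula is equivariant under changes of basis within clients, so take $Q=I$. Restrict to diagonal $A_{nn}$ and to couplings between first coordinates only. This reduces the claim to scalar clients, with diagonal entries $a_n$.

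If $n\to m$ is an edge, keep only that edge, with weight $b\ne0$, and take $a_n\ne0$. Then
$$\Sigma_{nm}=\frac{a_nb\,\Sigma_{nn}}{1-a_na_m}\ne0.$$
The matrices $\Delta$ and $\Pi_{zz}$ are diagonal, and the limiting entry is $b(\kappa\Delta+\Pi_{zz})_{nn}/(\beta\Delta+\Pi_{zz})_{nn}\ne0$. The same example shows that $A_m\Sigma_{zs}\not\equiv0$ whenever $m$ has a parent.

If $n\to m$ is not an edge, (7) is a product of scalar rational functions. It remains to prove that $(\Sigma^{-1})_{mn}\not\equiv0$ when $m$ and $n$ are connected.

*Reduction to a path.* Label a simple path between them $1,\dots,L$. Keep one directed edge of weight $b$ for each consecutive pair, and delete all other edges. From $\Sigma=\sum_kA^kA^{k\top}$,
$$\Sigma_{ij}=b^{j-i}\sigma_{ij}+O(b^{j-i+1})\quad(i\le j),\qquad \sigma_{ii}=(1-a_i^2)^{-1}.$$
Let $\alpha_i$ indicate the edge $i+1\to i$, and let $\alpha'_j$ indicate $j-1\to j$. For $i<j$, the Lyapunov equation gives
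$$(1-a_ia_j)\sigma_{ij}=\alpha_ia_j\sigma_{i+1,j}+\alpha'_ja_i\sigma_{i,j-1}+\alpha_i\alpha'_j\sigma_{i+1,j-1}. \tag{8}$$
The last term is absent when $j=i+1$. Expanding $\Sigma^{-1}$ around the diagonal of $\Sigma$, the coefficient of $b^{L-1}$ in its $(1,L)$ entry is
$$F_{1L}=\sum_{1=i_0<\dots<i_k=L}(-1)^k\,\frac{\prod_{l=1}^k\sigma_{i_{l-1}i_l}}{\prod_{l=0}^k\sigma_{i_li_l}} .$$

Suppose $v$ is a collider, meaning $v-1\to v\leftarrow v+1$. Vertices on opposite sides of $v$ have no common ancestor, so $\sigma_{ij}=0$ for $i<v<j$. Thus $F_{1L}=F_{1v}\sigma_{vv}F_{vL}$, and it suffices to treat a path without colliders.

*A path without colliders.* All edges now point away from one vertex. After reversing the labels if necessary, that vertex is not $L$. View $F_{1L}$ as a rational function near the point
$$a_1=\tfrac12,\qquad a_L=2,\qquad a_i=\tfrac14\quad(1<i<L).$$
At this point, $a_ia_j<1$ for every $i<j$ except $(1,L)$. Each instance of (8) has $\alpha_i=1$ or $\alpha'_j=1$, and none uses $\sigma_{LL}$. By induction on $j-i$, every $\sigma_{ij}$ with $i<j$ and $(i,j)\ne(1,L)$ is finite and positive.

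For $(1,L)$, the right side of (8) is positive while $1-a_1a_L=0$. Hence the term $-(1-a_1^2)\sigma_{1L}(1-a_L^2)$ has a pole, and all other terms of $F_{1L}$ are finite. Therefore $F_{1L}\not\equiv0$. $\square$

### A.8 Theorem 7.2

We use two published results.

**(F1)** Let $O$ be the upper-left $k\times l$ block of a Haar orthogonal $T\times T$ matrix. If $kl=o(T)$, the total variation distance between $\sqrt T\,O$ and a matrix of independent standard normals tends to zero (Jiang and Ma, 2019).

**(F2)** If random vectors of fixed dimension have components in fixed Wiener chaoses and converge in law to a nondegenerate Gaussian, they converge in total variation (Nourdin and Poly, 2013).

*Proof of (a) and (b).* By passing to subsequences, assume that $d/T$ is bounded below or tends to zero. In the first case, the KL divergence between the two laws of the entire trajectory is $O(T\varphi_T^2)\to0$, which proves (b). Assume from now on that $d/T\to0$.

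Let $W$ collect the distinct entries of $\langle h,h\rangle$ and the entries of $T^{-1}\sum_th_m^{t+1}h_m^{t\top}$ for all $m$. Let $\mathbf X_m$ have rows $(h^t,h_m^{t+1})$. Along the curve, $\mathcal S_T$ is a fixed function of
$$W,\qquad \{\Xi_m^\top\Xi_m\}_m,\qquad \{\Xi_m^\top\mathbf X_m\}_m .$$

*Noise directions.* Write $\Xi_m=O_m(\Xi_m^\top\Xi_m)^{1/2}$. The frame $O_m$ is uniform and independent of $\Xi_m^\top\Xi_m$, whose law does not depend on $\varphi$. Both are independent of the states.

Condition on the states. By (F1), up to $o(1)$ in total variation, the $d-p_m$ rows of $O_m^\top\mathbf X_m$ are i.i.d. $N(0,\hat\Gamma_m)$, where $\hat\Gamma_m=\mathbf X_m^\top\mathbf X_m/T$. Replacing $\hat\Gamma_m$ by its mean $\Gamma_m(\varphi)\succ0$ costs conditional KL divergence
$$O\big(d\,\|\hat\Gamma_m-\Gamma_m(\varphi)\|^2\big)=O_P(d/T).$$
We may therefore treat these rows as i.i.d. $N(0,\Gamma_m(\varphi))$ and independent of $W$, at a total variation cost of $o(1)$. This holds locally uniformly in $\varphi$.

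*State statistics.* The mean of $W$ is constant along a hidden curve. Suppose $\varphi_T\to\varphi$. Every linear combination of the entries of $\sqrt T(W-\mathbb EW)$ has the form $T^{-1/2}\sum_i\lambda_i(g_i^2-1)$, with $g_i$ independent standard normals. The $\lambda_i$ are uniformly bounded, because the spectral density $S_\varphi(\omega)$ of $h$ is locally uniformly bounded. The variance converges to
$$\frac1\pi\int_{-\pi}^{\pi}\operatorname{tr}\big[(F(\omega)S_\varphi(\omega))^2\big]\,d\omega .$$
Here $S_\varphi$ is the Fourier series of the autocovariances, and $F(\omega)=F_0+F_1e^{i\omega}+F_1^\top e^{-i\omega}$ is the Hermitian symbol of the quadratic form.

A nontrivial combination has $F\not\equiv0$. Since $S_\varphi\succ0$, its limiting variance is positive. The Lindeberg theorem and (F2) show that $\sqrt T(W-\mathbb EW)$ converges in total variation to a nondegenerate Gaussian depending only on $\varphi$.

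*Conclusion.* For fixed $d$, the limiting laws at $0$ and $\varphi$ are mutually absolutely continuous. This proves (a). In (b), the state statistics have the same limit under both hypotheses. The Gaussian rows contribute KL divergence $O(d\varphi_T^2)\to0$, so the total variation distance vanishes.

Finally, suppose an estimator had error at most $\delta_T\min(d,T)^{-1/2}$ with probability tending to one uniformly, where $\delta_T\to0$. Since $A'(0)\ne0$, it would distinguish $0$ from $\varphi_T=\sqrt{\delta_T}\min(d,T)^{-1/2}$. This is a contradiction.

*Proof of (c).* The estimator is a Gaussian sketch of least squares (cf. Ahfock et al., 2021). Given the states, the $d-p_m$ rows of $T^{-1/2}\Xi^\top[\mathbf R,\mathbf Z]$ are i.i.d. Gaussian. Their population regression coefficient is $B^{\rm LS}=\langle r,z\rangle\langle z,z\rangle^{-1}$. Their design and residual covariances converge to $\Sigma_{zz}$ and $Q_m$.

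Thus, conditionally on the states,
$$\sqrt d\,\operatorname{Vec}(\tilde B-B^{\rm LS})\Rightarrow N(0,\Sigma_{zz}^{-1}\otimes Q_m).$$
By (2) and the martingale central limit theorem, $\sqrt T\operatorname{Vec}(B^{\rm LS}-A_m)$ has the same limit. The conditional convergence makes the two limits independent. Adding the two errors proves (c).

*Proof of (d).* The map $A\mapsto(\Sigma,\{A_{mm}\},\{(A\Sigma)_{mm}\})$ is rational and has $p(p+1)/2+2\sum_mp_m^2<p^2$ components. Its rank is locally constant outside a null set. There, the constant rank theorem shows that its fibers are manifolds of positive dimension. Any regular curve in such a fiber is hidden. $\square$
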